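# Distributed Gradient Flow: Hyperbolic Networks and Convergence to Global Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient flow (DGF) is known to avoid saddle points. This paper shows that a suitable communication graph also makes it avoid every non-global local minimum, with no added noise and no change to the algorithm. There are two main contributions. First, the paper gives an explicit family of planar graphs of maximum degree four on which randomly initialized DGF, with the usual power-law weights, finds the global minimizer with probability tending to one as the network grows. The agents' objectives are independent samples of a possibly nonsmooth, nonconvex loss in any dimension. The global minimizer of the mean loss must be unique and locally well behaved, but the other critical points are unrestricted. Neither the graphs nor the weights depend on the problem. Second, the paper proves a Liouville theorem for gradient systems driven by the half-Laplacian, which arise as the scaling limit of DGF on these graphs. The corresponding statement for ordinary rings and grids is false. The convergence results also hold in discrete time.

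## I. Introduction

We consider $N$ agents who wish to minimize

$$f(x)=\sum_{n=1}^N f_n(x),\tag{1}$$

where $f_n:\mathbb R^d\to\mathbb R$ is known to agent $n$ alone. Under *distributed gradient flow* (DGF), each agent descends its own function while being pulled toward its neighbors in a communication graph.

Swenson, Murray, Poor, and Kar [1] studied DGF for nonconvex and nonsmooth objectives and proved a stable-manifold theorem for it. For smooth objectives whose critical points are nondegenerate, it follows that DGF typically ends at a local minimum. This leaves open *which* local minimum is reached. The established way to reach a global one is to inject annealing noise, at a level that depends on the objective [2].

Our first contribution is to show that the graph can do the work of the noise. We describe a network of concentric rings that discretizes the hyperbolic plane. On this network DGF converges to the global minimizer with high probability (Theorems 2 and 3). No restriction is placed on the number, depth, or arrangement of the other local minima.

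The mechanism is as follows. In a large network, a few neighboring agents will start near the global minimizer by chance. They number only $o(\log N)$, and on a well-connected graph they are averaged away (Example 13). On our network they hold their position and convert everyone else.

The difficulty is that the remaining agents might settle into a stationary pattern that blocks the conversion. When $d\ge2$ there is no comparison principle to exclude this, and in the scaling limit of an ordinary ring such patterns exist (Example 7). Our second contribution is a Liouville theorem (Theorem 4), which shows that on the hyperbolic network they do not.

### A. Setup and Main Results

Let $\Omega_n$ be the set of neighbors of agent $n$, and let $\partial$ denote the Clarke generalized gradient [3]. As in [1], DGF is the differential inclusion

$$\dot x_n(t)\in\beta_t\sum_{m\in\Omega_n}\big(x_m(t)-x_n(t)\big)-\alpha_t\,\partial f_n(x_n(t)),\qquad t\ge t_0. \tag{2}$$

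Solutions are absolutely continuous and satisfy (2) almost everywhere. They need not be unique, and our results apply to all of them.

We take the objectives to be sampled, as in empirical risk minimization.

**Assumption 1.** $f_n=\varphi(\cdot,\xi_n)$, where the $\xi_n$ are i.i.d. and $\varphi$ is measurable. There are a compact convex set $K$, an open convex set $O\supset K$, and a constant $G$ such that each $\varphi(\cdot,\xi)$ is bounded by $G$ and $G$-Lipschitz on $O$. Moreover,
$$\langle v,x-\pi_K(x)\rangle\ge0\qquad\text{for all }x\in O,\ v\in\partial\varphi(x,\xi),$$
where $\pi_K$ is the projection onto $K$.

The last condition keeps the agents in $K$, and we minimize over $K$ throughout. If it holds on all of $\mathbb R^d$, then minimizers over $K$ are minimizers over $\mathbb R^d$.

**Assumption 2** (Chain rule). For each $\xi$ and each absolutely continuous curve $x$ in $K$, for almost every $t$,
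$$\tfrac{d}{dt}\varphi(x(t),\xi)=\langle v,\dot x(t)\rangle\qquad\text{for all }v\in\partial\varphi(x(t),\xi).$$

This holds for Clarke regular losses and for definable losses, including those of ReLU networks [4].

Write $\varphi^\circ(x,\xi;w)=\max\{\langle v,w\rangle:v\in\partial\varphi(x,\xi)\}$. The mean loss and the mean generalized gradient are
$$F(x)=\mathbb E\,\varphi(x,\xi),\qquad D(x)=\{v:\langle v,w\rangle\le\mathbb E\,\varphi^\circ(x,\xi;w)\text{ for all }w\}.$$
For regular losses $D=\partial F$ [3]. In general $D$ may be larger.

**Assumption 3.** $F$ has a unique minimizer $x^*$ over $K$. For some $\rho>0$ the closed ball of radius $\rho$ about $x^*$ lies in $K$, and
$$\langle v,x-x^*\rangle>0\qquad\text{whenever }0<|x-x^*|\le\rho,\ v\in D(x).$$

The radius $\rho$ may be arbitrarily small. For regular losses, the inequality holds as soon as $F$ is convex near $x^*$.

**Assumption 4.** The initial states $x_n(t_0)$ are i.i.d. and independent of the $\xi_n$. Their common law is carried by $K$ and has $x^*$ in its support.

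The uniform distribution on $K$ is an example. Next we define the network.

**Definition 1** (Hyperbolic network). Given integers $R,J\ge1$, let $M=2^{J+1}$ and $\sigma_i=2^{\lfloor i/R\rfloor}$. The graph $H(R,J)$ has vertices $(i,a)$, where $0\le i<RJ$ and $a\in\sigma_i\mathbb Z/M\mathbb Z$. Each $(i,a)$ is joined to $(i,a\pm\sigma_i)$, and to $(i\pm1,a)$ whenever these are vertices.

In words, the agents form concentric rings, and after every $R$ rings the number of agents per ring is halved. The graph is undirected, unweighted, connected, and planar. It has maximum degree four, $N=2RM(1-2^{-J})$ vertices, and diameter $O(R\log N)$.

We consider a sequence of such networks with $N\to\infty$. The loss, the data law, and the initial law are fixed.

**Assumption 5.** The graph is $H(R,J)$. The weights are positive and $C^1$, $\int_{t_0}^\infty\alpha_t\,dt=\infty$, and $\gamma_t=\beta_t/\alpha_t$ increases to infinity with $t$. As $N\to\infty$,
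$$R\to\infty,\qquad \frac{\gamma_{t_0}}{R^2}\to\infty,\qquad \frac{\gamma_{t_0}}{\log N}\to0,\qquad \sup_{t\ge t_0}\frac{\dot\gamma_t}{\beta_t}\to0 .$$

For instance, take any power laws $\alpha_t=c_\alpha t^{-\tau_\alpha}$ and $\beta_t=c_\beta t^{-\tau_\beta}$ with $0\le\tau_\beta<\tau_\alpha<1$. Let $R=\lceil\log J\rceil$, and choose $t_0$ so that $\gamma_{t_0}=\sqrt J$. None of these choices involves the objective.

The following is the main result of the paper.

**Theorem 2** (Convergence to the Global Minimum). *Suppose Assumptions 1–5 hold and let $\varepsilon>0$. With probability tending to one as $N\to\infty$, every solution of (2) satisfies, for all agents $n$ and $m$,*

*(i) $\lim_{t\to\infty}|x_n(t)-x_m(t)|=0$;*

*(ii) $\limsup_{t\to\infty}|x_n(t)-x^*|\le\varepsilon$.*

The tolerance $\varepsilon$ is needed because the minimizer of (1) differs from $x^*$ by a sampling error. Under a local condition, the agents minimize (1) exactly.

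**Theorem 3** (Exact Minimization). *Suppose Assumptions 1–5 hold, together with one of the following:*

*(a) $f_n=F$ for all $n$;*

*(b) on some ball about $x^*$ the functions $\varphi(\cdot,\xi)$ are $C^2$ with uniformly bounded, equicontinuous Hessians, and $\nabla^2F(x^*)$ is positive definite.*

*Then, with probability tending to one, $f$ has a unique minimizer $\hat x$ over $K$, and every solution of (2) satisfies $x_n(t)\to\hat x$ for all $n$.*

For a given problem and confidence level, a diagonal argument shows that $R$ and $t_0$ can be held fixed as $N$ grows. The proofs use compactness and give no explicit bound on $N$. Since the assumptions admit needle-in-a-haystack objectives, one should expect the required $N$ to be at least exponential in $d$ in the worst case.

Both theorems rest on the next result. Here $A=(-\partial_y^2)^{1/2}$ is the half-Laplacian on the line.

**Theorem 4** (Liouville Theorem). *Suppose Assumptions 1–3 hold. Let $u:\mathbb R\to K$ solve $Au+v=0$, where $v(y)\in D(u(y))$ almost everywhere. If $|u-x^*|\le\rho$ on a half-line, then $u\equiv x^*$.*

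**Organization.** Sections I-B and I-C review related work and fix notation. Section II rescales the network and introduces the limit equation. Section III proves Theorem 4. Section IV shows that, in the limit equation, a large region near $x^*$ repairs itself whatever lies outside it. Section V transfers this to the network, proves Theorems 2 and 3, and treats discrete time. Section VI concludes.

### B. Literature Review

Most guarantees for distributed nonconvex optimization are local. Convergence to critical points is studied in [5], [6], and convergence of the whole sequence of iterates in [7]. Saddle point avoidance is studied in [1], [8], [9], and for centralized nonautonomous methods in [10].

Global guarantees have relied on additional mechanisms. Distributed annealing [2] adds Gaussian noise and treats $C^2$ objectives. It applies to every connected network, whereas we need a large network of a particular shape. Consensus-based optimization [11] uses noise together with an all-to-all average weighted by function values. The suggestion that coupling alone can improve the minima found by gradient flows goes back at least to the coupled local minimizers of [12], where the evidence is numerical. We know of no published global convergence theorem for (2) with a general nonconvex objective.

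That a deeper well invades a shallower one is classical for scalar reaction–diffusion equations [13], [14]. The same idea, with a seed supplied by design, underlies spatial coupling in coding theory [15]–[17]. The proofs in [13]–[16] use monotonicity, which (2) lacks when $d\ge2$. For gradient systems on the line, Risler [18] describes solutions that are close to local minima at both ends of space, for generic smooth potentials. We must allow an arbitrary background.

Several of our tools come from elsewhere. The localized energy estimate in Section IV is in the spirit of [18], [19]. The identity behind Theorem 4 is a vector form of the Hamiltonian identity of Cabré and Solà-Morales [20]. We derive it from the Hopf differential, as is done for half-harmonic maps [21]. The graph $H(R,J)$ is a refinement of the ringed tree studied in [22].

### C. Notation

We write $|\cdot|$ for the Euclidean norm and $B_\delta(x)$ for open balls. The norm and inner product of $L^2(\mathbb R)$ are $\|\cdot\|$ and $(\cdot,\cdot)$. Constants $C,c>0$ may change from line to line but never depend on $N$. From now on we normalize $x^*=0$ and $F(0)=0$, so that $F>0$ on $K\setminus\{0\}$.

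The operator $A$ has Fourier symbol $|\eta|$ and is given by
$$A\psi(y)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\psi(y)-\psi(y')}{(y-y')^2}\,dy'.$$
It maps $W^{2,1}$ boundedly into $L^1$, so $Au$ is defined by duality for bounded $u$. The Poisson kernel $P_z(y)=z/(\pi(y^2+z^2))$ satisfies
$$\partial_zP_z=-AP_z,\qquad|\nabla_{y,z}P_z|=P_z/z.\tag{3}$$

For $x\in O$, $w\in\mathbb R^d$ and $\delta>0$, let
$$g_{x,w,\delta}(\xi)=\sup\{\varphi^\circ(x',\xi;w):x'\in B_\delta(x)\cap O\}.\tag{4}$$
This equals a supremum of countably many difference quotients, so it is measurable. By upper semicontinuity, it tends to $\varphi^\circ(x',\xi;w)$ when the ball shrinks to a point $x'$ that it contains.

The map $D$ is bounded by $G$ and has compact convex values. It is upper semicontinuous by Fatou's lemma. It also inherits the chain rule (cf. [23]). Indeed, Assumption 2 and Fubini's theorem give
$$(F\circ x)'=\mathbb E\,\varphi^\circ(x,\xi;\dot x)=-\mathbb E\,\varphi^\circ(x,\xi;-\dot x)$$
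almost everywhere along an absolutely continuous curve. Hence, almost everywhere,
$$(F\circ x)'=\langle v,\dot x\rangle\qquad\text{for all }v\in D(x).\tag{5}$$

## II. Rescaled Setup: A Boundary Reaction Problem

The edges of $H(R,J)$ approximate the Dirichlet energy of a half-plane, while almost all of its agents lie near the boundary. The objective therefore acts only on the boundary line, and the rest of the network couples the points of that line through $A$. This section sets up that picture.

### A. Time Change

The map $x\mapsto x-\pi_K(x)$ is monotone. Together with Assumption 1, this shows that $\sum_n\operatorname{dist}(x_n,K)^2$ is nonincreasing along (2) while the agents are in $O$. So solutions stay in $K$ and exist for all time [24].

As in [1], we use $\int_{t_0}^t\alpha_s\,ds$ as the time variable, and we call it $t$ again. Then, for $t\ge0$,
$$\dot x_n=\gamma(t)\sum_{m\in\Omega_n}(x_m-x_n)-v_n,\qquad v_n\in\partial f_n(x_n),\tag{6}$$
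and $\sup_t\gamma'(t)/\gamma(t)\to0$ as $N\to\infty$. We write $\gamma_0=\gamma(0)$.

For fixed $p\in K$, expanding squares gives
$$\frac{d}{dt}|x_n-p|^2\le\gamma\sum_{m\in\Omega_n}\Big(|x_m-p|^2-|x_n-p|^2-\tfrac12|x_m-x_n|^2\Big)+C.\tag{7}$$
(The factor $\frac12$ could be $1$. The slack is used in discrete time.) Let
$$\bar x=\frac1N\sum_nx_n,\qquad S=\frac1N\sum_n|x_n-\bar x|^2,\qquad\mathcal E=\sum_{\text{edges }nm}|x_n-x_m|^2.$$
Summing (7), with $p$ equal to the current mean, gives
$$\dot S\le-\frac{\gamma}{N}\,\mathcal E+C.\tag{8}$$

### B. Embedding in the Half-Plane

Unroll the rings, so that $a$ ranges over $\sigma_i\mathbb Z$ and the states and data are $M$-periodic in $a$. Let $Z_i=\sum_{i'<i}\sigma_{i'}$. Then
$$R(\sigma_i-1)\le Z_i\le2R\sigma_i.\tag{9}$$
Given a center $a_*$ and a scale $h>0$, place agent $n=(i,a)$ at the point $(y_n,z_n)=(h(a-a_*),hZ_i)$. We always work in the regime
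$$R\to\infty,\qquad hR\to0,\qquad hRM\to\infty.\tag{10}$$
By (9), the spacing at height $z$ is at most $h+z/R$, which tends to zero. The height of the top ring tends to infinity.

Give each agent mass $h/(2R)$. Ring $i$ then has mass $\omega_i=1/(2R\sigma_i)$ per unit length. The rings with $\sigma_i=2^j$ have total weight $2^{-j-1}$, so
$$\sum_i\omega_i=1-2^{-J},\qquad\sum_{i:\,hZ_i>\delta}\omega_i\le\frac{2hR}{\delta}.\tag{11}$$

Call ring $i$, and its agents, *low* if $hZ_i\le1$. Let $n(i,y)$ be the agent of ring $i$ with $y_n\le y<y_n+h\sigma_i$. For a quantity $b_n$ attached to the agents, define its column average
$$\Pi b(y)=\sum_{i\text{ low}}\omega_i\,b_{n(i,y)}.$$
Given states $(x_n)$, let $U(y,z)$ be obtained by interpolating linearly along each ring, and then linearly in $z$ between consecutive rings.

**Lemma 5.** *Fix $\Lambda\ge1$ and let $Q=[-\Lambda,\Lambda]\times[0,\Lambda]$. Let $\mathcal E_Q$ be the sum of $|x_n-x_m|^2$ over the edges in $2Q$. Let $\Psi$ be smooth on the closed half-plane and supported in $Q$, and put $\Psi_n=\Psi(y_n,z_n)$. In the regime (10), uniformly in $a_*$, in the states, and in $|b_n|\le1$:*

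*(i) $\iint_Q|\nabla U|^2\le C\mathcal E_Q$;*

*(ii) $\sum_{i\text{ low}}\omega_i\int_{-\Lambda}^\Lambda|x_{n(i,y)}-U(y,0)|^2dy\le o(1)\,\mathcal E_Q$;*

*(iii) $\sum_{\text{edges}}|\Psi_n-\Psi_m|^2\le C$, and*
$$\sum_{\text{edges}}\langle x_n-x_m,\Psi_n-\Psi_m\rangle=\iint\langle\nabla U,\nabla\Psi\rangle+o(1)\sqrt{\mathcal E_Q};$$

*(iv) $\frac h{2R}\sum_nb_n\Psi_n=\int\Pi b(y)\Psi(y,0)\,dy+o(1)$, and*
$$\frac h{2R}\sum_{n\text{ low},\,|y_n|\le\Lambda}b_n=\int_{-\Lambda}^\Lambda\Pi b+o(1).$$

The proof is in the appendix.

### C. The Limit Equation

Call a pair of measurable functions $(u,v)$ *admissible* if $u\in K$ and $v\in D(u)$ almost everywhere. We will see that, at scale $h=2R/\gamma$, the dynamics (6) approach
$$\partial_tu+Au+v=0,\qquad u(0,\cdot)=u_0.\tag{12}$$
Here $(u,v)$ is admissible, $u_0$ takes values in $K$, and the equation and initial condition hold against test functions in $C_c^\infty([0,T)\times\mathbb R)$. An *equilibrium* is an admissible pair on $\mathbb R$ with $Au+v=0$.

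The next lemma, also proved in the appendix, allows us to localize $A$.

**Lemma 6.** *Let $(u,v)$ and $(u_j,v_j)$ be admissible pairs on $\mathbb R$.*

*(i) If $\zeta\in C_c^\infty(\mathbb R)$ and $\zeta_\ell=\zeta(\cdot/\ell)$, then $\|A(\zeta_\ell u)-\zeta_\ell Au\|^2\le C_\zeta/\ell$.*

*(ii) If $Au+v$ has $L^2$ norm at most $1$ on $(y-2,y+2)$, then $\int_{y-1}^{y+1}|u'|^2\le C$.*

*(iii) If $Au_j+v_j\to0$ in $L^2$ on every bounded interval, then a subsequence of $u_j$ converges locally uniformly to an equilibrium.*

## III. Liouville Theorem

We now prove Theorem 4. The idea is that, at any equilibrium, large-scale averages of the *objective value* are the same everywhere. If one half-line is near $x^*$, the common value must be the global minimum.

*Proof of Theorem 4.* By reflection, assume $|u|\le\rho$ near $-\infty$. By Lemma 6(ii), $u$ is continuous and $u'$ is bounded in $L^2$ on unit intervals, uniformly. Let $U(\cdot,z)=P_z*u$. By (3),
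$$U_y=P_z*u',\qquad U_z=P_z*v,\qquad|\nabla U|\le\frac{P_z*|u|}{z}\le\frac Cz.\tag{13}$$

1\. (*Decay on the half-line.*) Let $\mu=\limsup_{y\to-\infty}|u(y)|\le\rho$, and suppose $\mu>0$. Translate $u$ along a sequence attaining the limsup. Lemma 6(iii) gives an equilibrium $(\tilde u,\tilde v)$ with $|\tilde u|\le\mu=|\tilde u(0)|$.

Put $e=\tilde u(0)/\mu$. By Assumption 3 and upper semicontinuity, $\langle\tilde v,e\rangle\ge c>0$ almost everywhere near $y=0$. So by (13), the function $z\mapsto\langle (P_z*\tilde u)(0),e\rangle$ is strictly increasing for small $z$. It starts at $\mu$ and cannot exceed $\mu$, which is a contradiction. Hence $u(y)\to0$ as $y\to-\infty$.

2\. (*An identity for the averaged objective.*) Let $V(\cdot,z)=P_z*F(u)$. The components $U^k$ are harmonic, so
$$\Phi=\tfrac12\sum_{k=1}^d(U^k_y-\mathrm iU^k_z)^2=\tfrac12\big(|U_y|^2-|U_z|^2\big)-\mathrm i\,q,\qquad q=\langle U_y,U_z\rangle,$$
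is holomorphic in $y+\mathrm iz$. In particular $q$ is harmonic. It is bounded on $\{z\ge\delta\}$, so $q(\cdot,z+\delta)=P_z*q(\cdot,\delta)$.

By (13), $q(\cdot,\delta)\to\langle u',v\rangle$ in $L^1_{\rm loc}$ as $\delta\to0$, with a uniform $L^1$ bound on unit intervals. By (5), $\langle u',v\rangle=(F\circ u)'$. Therefore $q=V_y$.

The function $-V_z-\mathrm iV_y$ is holomorphic and has the same imaginary part as $\Phi$. Both tend to zero as $z\to\infty$, so they are equal. We conclude that
$$|\nabla V|=|\Phi|\le\tfrac12|\nabla U|^2\le C/z^2.\tag{14}$$

3\. (*The averages agree.*) By (14), $V(y,z)$ has a limit $V_\infty$ as $z\to\infty$. The limit does not depend on $y$, and $|V(y,z)-V_\infty|\le C/z$ for all $y$.

For fixed $z$, Step 1 gives $V(y,z)\to0$ as $y\to-\infty$. Thus $|V_\infty|\le C/z$ for every $z$, and $V_\infty=0$. Integrating (14) in $z$ now yields
$$\int\frac{z^2}{y^2+z^2}F(u(y))\,dy=\pi zV(0,z)\le\frac{\pi z}2\int_z^\infty|\nabla U(0,z')|^2dz'.\tag{15}$$

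4\. (*Conclusion.*) The right side of (15) is bounded. Since $F\ge0$, monotone convergence gives $\int F(u)<\infty$. As $0$ is the only zero of $F$, the set $\{|u|>\delta\}$ has finite measure for every $\delta>0$.

It follows that $(P_z*|u|)(0)\to0$, so $|\nabla U(0,z)|=o(1/z)$ by (13). The right side of (15) therefore tends to zero. Hence $\int F(u)=0$ and $u\equiv0$. ∎

**Example 7** (Failure for Ordinary Rings and Grids). On a ring or a grid, the role of $A$ is played by $-\Delta$, and the analogue of Theorem 4 is false.

Identify $\mathbb R^2$ with $\mathbb C$, and let $p(x)=1-1/x$. The Szegő curve $\{\operatorname{Re}x-\log|x|=1,\ |x|\le1\}$ is a loop through $x=1$ that surrounds the origin. Let $F$ be smooth, positive away from $x=1$, equal to $|x|^2$ for large $|x|$, and equal to $\frac12|p|^2$ near this curve. Then $x=1$ is the unique minimizer of $F$, and it is nondegenerate.

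Solutions of $u'=\mathrm i\,\overline{p(u)}$ conserve $\operatorname{Re}u-\log|u|$. One of them travels once around the loop and tends to $1$ as $y\to\pm\infty$. It satisfies $u''=p(u)\overline{p'(u)}=\nabla F(u)$, so it is a nonconstant equilibrium that is close to the global minimizer on a half-line.

## IV. Persistence of the Global Minimum

In this section we turn Theorem 4 into a statement about (12) on a bounded window. Lemma 8 treats nearly stationary states. Lemma 9 uses an energy estimate to show that a solution is nearly stationary most of the time. Assumptions 1–3 are in force throughout.

**Lemma 8.** *There is a constant $c_0>0$ such that for every $\delta\in(0,\rho]$ there is an $L$ with the following property. If $\ell\ge L$, the pair $(u,v)$ is admissible, and*
$$\int_{-\ell}^\ell F(u)\le c_0\ell,\qquad\|Au+v\|_{L^2(-\ell,\ell)}\le1/L,$$
*then $|u|\le\delta$ on $[-\ell+L,\ell-L]$.*

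It is important here that $c_0$ does not depend on $\delta$.

*Proof.* We first claim that for each $\delta\in(0,\rho]$ there is an $L_\delta\ge2$ with the following property. Suppose $Au+v$ has $L^2$ norm at most $1/L_\delta$ on $(y-L_\delta,y+L_\delta)$, and $|u|\le\rho$ on the left or right half of this interval. Then $|u|\le\delta$ on $[y-1,y+1]$.

If the claim failed, we could translate a sequence of counterexamples to $y=0$ and apply Lemma 6(iii). The limit would be a nonzero equilibrium with $|u|\le\rho$ on a half-line, contrary to Theorem 4.

Now take $L=4L_\rho+L_\delta$. By Lemma 6(ii), $u$ is uniformly Hölder continuous on $[-\ell+1,\ell-1]$. So there is a $c>0$ such that $|u(y)|>\rho$ and $|y|\le\ell-2$ imply $\int_{y-1}^{y+1}F(u)\ge c$.

If every interval of length $L_\rho$ in $[-\ell/2,\ell/2]$ contained such a point, we would have $\int_{-\ell}^\ell F(u)\ge c\lfloor\ell/(L_\rho+2)\rfloor$. The choice $c_0=c/(8L_\rho)$ excludes this. Hence $|u|\le\rho$ on one of these intervals.

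Applying the claim with tolerance $\rho$, we extend this interval in unit steps until it covers $[-\ell+L_\rho,\ell-L_\rho]$. Applying the claim with tolerance $\delta$ at each point of $[-\ell+L,\ell-L]$ completes the proof. ∎

**Lemma 9** (Self-Repair). *There are $\varepsilon_0\in(0,\rho^2/4]$, $\ell\ge1$ and $T>1$ such that every solution of (12) on $[0,T]$ with $\int_{-\ell}^\ell|u_0|^2\le\varepsilon_0\ell$ satisfies*
$$\frac1{T-1}\int_1^T\!\!\int_{-\ell}^\ell|u|^2\,dy\,dt\le\frac{\varepsilon_0\ell}2.$$

No assumption is made on $u_0$ outside the window.

*Proof.* We will choose $\varepsilon_0\le1$ small and then $\ell$ large, and we set $T=\ell^{3/2}$. In this proof $C$ depends on neither $\varepsilon_0$ nor $\ell$, while $C'$ may depend on $\varepsilon_0$.

1\. (*Localize.*) Choose a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-1-\varepsilon_0,1+\varepsilon_0]$. Let $\zeta$ be its dilation by $\ell$. By Lemma 6(i), $w=\zeta u$ satisfies
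$$w_t+Aw=b-\zeta v,\qquad\|b(t)\|^2\le C'/\ell,\qquad\|w(0)\|^2\le C\varepsilon_0\ell.\tag{16}$$

The right side of the equation is bounded in $L^2$. Solving by the Fourier transform shows that $w\in C([0,T];L^2)\cap L^2(0,T;H^{1/2})$, and that $w_t,Aw\in L^2((t_1,T)\times\mathbb R)$ for every $t_1>0$. The same holds for any cutoff. So for almost every $y$, the function $u(\cdot,y)$ is locally absolutely continuous on $(0,T]$ and (5) applies to it. This justifies the energy computations below.

2\. (*The energy starts small.*) By Assumption 3, $-\langle v,u\rangle\le(G/\rho)|u|^2$. Hence
$$\frac d{dt}\|w\|^2+2(w,Aw)\le C\|w\|^2+\|b\|^2.$$
For large $\ell$, Gronwall's inequality gives a time $t_1\in(0,1)$ at which $\|w\|^2+(w,Aw)\le C\varepsilon_0\ell$. Define
$$E(t)=\tfrac12(w,Aw)+\int\zeta^2F(u)\,dy\ \ge0.$$
Since $F(u)\le G|u|$, the Cauchy–Schwarz inequality gives $E(t_1)\le C\sqrt{\varepsilon_0}\,\ell$.

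3\. (*Little energy enters the window.*) By (5) and (16),
$$\dot E=(w_t,Aw+\zeta v)=-\|w_t\|^2+(w_t,b)\le-\tfrac12\|w_t\|^2+C'/\ell.$$
The total inflow up to time $T$ is at most $C'\sqrt\ell$. So for large $\ell$,
$$\sup_{1\le t\le T}E(t)+\int_1^T\|w_t\|^2dt\le C\sqrt{\varepsilon_0}\,\ell.\tag{17}$$
We now fix $\varepsilon_0\le\rho^2/4$ so small that the right side is at most $c_0\ell$.

4\. (*Apply the static estimate.*) By (17), $\|w_t\|^2\le\ell^{-1/4}$ outside a fraction $C\ell^{-1/4}$ of the times in $[1,T]$. On $(-\ell,\ell)$ we have $Au+v=-w_t$. So at almost all of the remaining times, Lemma 8 applies with $\delta^2=\varepsilon_0/8$, provided $\ell$ is large.

The average in the statement is therefore at most $\varepsilon_0\ell/4+CL+C\ell^{3/4}$, where $L$ does not depend on $\ell$. This is at most $\varepsilon_0\ell/2$ for large $\ell$. ∎

## V. Convergence to Global Minima

We now return to the network. Lemma 10 shows that the data are representative at all scales around a given center, and Lemma 11 identifies the scaling limit. The proof of Theorem 2 then applies Lemma 9 repeatedly while the window grows with $\gamma$. Assumptions 1–5 are in force, and $\varepsilon_0,\ell,T$ are fixed as in Lemma 9.

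### A. Intermediate Results

Let $g_1,g_2,\dots$ enumerate the functions (4) with rational parameters and $|w|\le1$. Put $h_0=2R/\gamma_0$ and $r_0=h_0^{-1/2}$. Then $r_0\to\infty$ and $r_0/M\to0$. Given a center $a_*$, define
$$Y_{i,k}(r)=\int_{a_*}^{a_*+r}\Big(g_k\big(\xi_{(i,\sigma_i\lfloor a/\sigma_i\rfloor)}\big)-\mathbb Eg_k\Big)da,$$
$$\Gamma=\sum_k2^{-k}\sum_i\omega_i\sup_{|r|\ge r_0}\frac{|Y_{i,k}(r)|}{|r|}.$$

**Lemma 10.** *There are numbers $\delta_N\to0$ such that $\mathbb P(\Gamma>\delta_N)\le\delta_N$ for every deterministic center. Along any sequence of data, centers and scales $h\le h_0$ with $\Gamma\le\delta_N$, we have $\Pi g_k(\xi)\to\mathbb Eg_k$ weak-star in $L^\infty(\mathbb R)$ for each $k$.*

*Proof.* Fix $k$ and a value $\sigma_i=2^j$. For $|r|\le M$, the quantity $Y_{i,k}(r)$ is a partial sum of bounded, centered i.i.d. variables, up to an error $O(2^j)$. By the strong law of large numbers, the supremum over $r_0\le|r|\le M$ tends to zero in expectation, uniformly in $a_*$. For $|r|>M$, periodicity gives
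$$|Y_{i,k}(r)|/|r|\le2\max_{|r'|\le M}|Y_{i,k}(r')|/M,$$
which also tends to zero in expectation.

The rings with $\sigma_i=2^j$ have total weight $2^{-j-1}$. Dominated convergence in $(j,k)$ therefore gives $\sup_{a_*}\mathbb E\Gamma\to0$, and Markov's inequality gives the first claim.

For the second claim, note that
$$\Big|\int_0^y\Pi\big(g_k(\xi)-\mathbb Eg_k\big)\Big|\le2^k\Gamma|y|+Chr_0\to0,$$
and that $\Pi1\to1$ by (11). ∎

**Lemma 11** (Scaling Limit). *Consider a sequence of networks, data and centers with $\Gamma\le\delta_N$. Take solutions of (6) and times $s_N$ such that $\hat\gamma=\gamma(s_N)\le R^{3/2}M$. Use the scale $h=2R/\hat\gamma$, and shift time so that $s_N$ becomes $0$. Along a subsequence, $\Pi x(0)$ converges weak-star to some $u_0$, and there is a solution of (12) such that, for every $\Lambda$,*
$$\sum_{i\text{ low}}\omega_i\int_0^T\!\!\int_{-\Lambda}^\Lambda|x_{n(i,y)}(t)-u(t,y)|^2\,dy\,dt\to0.\tag{18}$$

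*Proof.* We have $hR\le2R^2/\gamma_0\to0$ and $hRM\ge2\sqrt R$, so (10) holds. Each agent has mass $1/\hat\gamma$, and $\theta(t)=\gamma(t)/\hat\gamma\to1$ uniformly on $[0,T]$.

1\. (*Energy bound.*) Let $Q$ be as in Lemma 5. Let $\chi\ge0$ be smooth, compactly supported, and equal to $1$ on $2Q$. Multiply (7), with $p=0$, by $\chi_n^2/\hat\gamma$ and sum over $n$. Since $\big||x_n|^2-|x_m|^2\big|\le C|x_n-x_m|$, Young's inequality gives
$$\frac d{dt}\frac1{\hat\gamma}\sum_n\chi_n^2|x_n|^2\le-\frac\theta4\sum_{\text{edges}}(\chi_n^2+\chi_m^2)|x_n-x_m|^2+C\sum_{\text{edges}}|\chi_n-\chi_m|^2+\frac C{\hat\gamma}\sum_n\chi_n^2.$$
The last two terms are bounded by Lemma 5(iii)–(iv). Hence $\int_0^T\mathcal E_Q\,dt\le C$.

By Lemma 5(i), the interpolants $U_N$ are bounded in $L^2(0,T;H^1(Q))$. Their traces $u_N=U_N|_{z=0}$ are then bounded in $L^2(0,T;H^{1/2}(-\Lambda,\Lambda))$.

2\. (*Compactness.*) Let $\Psi$ be a test function as in Lemma 5, with trace $\psi$. Put $m_N(t)=\hat\gamma^{-1}\sum_n\langle x_n,\Psi_n\rangle$. By (6),
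$$\dot m_N=-\theta\sum_{\text{edges}}\langle x_n-x_m,\Psi_n-\Psi_m\rangle-\frac1{\hat\gamma}\sum_n\langle v_n,\Psi_n\rangle.\tag{19}$$
This is bounded in $L^2(0,T)$, so the sequence $m_N$ is relatively compact in $L^2(0,T)$. By Lemma 5(ii) and (iv), so is $\int\langle u_N,\psi\rangle\,dy$.

Apply this to an orthonormal basis of $L^2(-\Lambda,\Lambda)$ consisting of test functions. The tails of the expansions of $u_N$ are uniformly small, because $H^{1/2}(-\Lambda,\Lambda)$ embeds compactly in $L^2$. So $u_N$ is relatively compact in $L^2((0,T)\times(-\Lambda,\Lambda))$.

Pass to a diagonal subsequence along which $u_N\to u$ in $L^2_{\rm loc}$, $U_N\to U$ weakly in $L^2H^1_{\rm loc}$, and $\Pi v\to v$ and $\Pi x(0)\to u_0$ weak-star. Both $u$ and $u_0$ take values in the convex set $K$. Lemma 5(ii) gives (18).

3\. (*The equation.*) By Lemma 5(iii)–(iv), the limit of (19) is
$$\frac d{dt}\int\langle u,\psi\rangle=-\iint\langle\nabla U,\nabla\Psi\rangle-\int\langle v,\psi\rangle,$$
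with initial value $\int\langle u_0,\psi\rangle$.

Taking $\psi=0$ shows that $U(t)$ is harmonic for almost every $t$. It is bounded and has trace $u(t)$, so $U(t,\cdot,z)=P_z*u(t)$. Integrating by parts on $\{z>\delta\}$, using (3), and letting $\delta\to0$ gives $\iint\langle\nabla U,\nabla\Psi\rangle=\int\langle u,A\psi\rangle$. This is (12).

4\. (*Admissibility.*) Let $g=g_{x,w,\delta}$ be one of the $g_k$. Let $X$ be a bounded measurable set of points $(t,y)$ on which $u\in B_\delta(x)$. We have $\langle v_n,w\rangle\le g(\xi_n)$ whenever $x_n\in B_\delta(x)$. By (18), the other agents contribute $o(1)$ on $X$. Lemma 10 then gives
$$\iint_X\langle v,w\rangle\le\lim\iint_X\Pi g(\xi)=|X|\,\mathbb Eg.$$
So $\langle v,w\rangle\le\mathbb Eg_{x,w,\delta}$ almost everywhere on $\{u\in B_\delta(x)\}$, simultaneously for all rational parameters.

Shrinking the ball to $u(t,y)$ gives $\langle v,w\rangle\le\mathbb E\varphi^\circ(u,\xi;w)$. By continuity and homogeneity this holds for all $w$. Thus $v\in D(u)$. ∎

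### B. Proof of Theorem 2

For fixed $N$ we have $\mathcal E\ge\lambda_2NS$, where $\lambda_2>0$ is the algebraic connectivity of the graph. Since $\gamma(t)\to\infty$, (8) gives $S\to0$. This proves (i).

For (ii), we may assume $\varepsilon<\rho$. Given a center $a_*$, use the scale $h=2R/\gamma(t)$ at time $t$. Let $W(t)$ be the set of low agents of the unrolled network with $|y_n|\le\ell$, and define
$$\mathcal M(t)=\frac1{\gamma(t)}\sum_{n\in W(t)}|x_n(t)|^2.$$

1\. (*Find a seed.*) By Lemma 5(iv), $W(0)$ has at most $3\ell\gamma_0=o(\log N)$ agents. By Assumption 4, the probability that all of them start with $|x_n|^2\le\varepsilon_0/3$ is at least $N^{-o(1)}$. The network contains $N^{1-o(1)}$ disjoint windows of this kind. So, with probability tending to one, one of them has $\mathcal M(0)\le\varepsilon_0\ell$.

Let $a_*$ be the center of the first such window. It is independent of the data, so by Lemma 10, $\Gamma\le\delta_N$ with probability tending to one. We work on this event.

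2\. (*The seed persists.*) We claim that the following holds for all large $N$, every such realization, and every solution:

> If $\gamma(s)\le R^{3/2}M$ and $\mathcal M(s)\le\varepsilon_0\ell$, then $\mathcal M(s')\le\varepsilon_0\ell$ for some $s'\in[s+1,s+T]$.

Otherwise, apply Lemma 11 to a sequence of counterexamples with $s_N=s$. Jensen's inequality, Lemma 5(iv), and weak lower semicontinuity give $\int_{-\ell}^\ell|u_0|^2\le\varepsilon_0\ell$.

Since $\gamma(s+t)/\gamma(s)\to1$, Lemma 5(iv) and (11) show that $W(s+t)$ and $W(s)$ differ by agents of total mass $o(1)$. So (18) and Lemma 9 give
$$\lim_{N\to\infty}\frac1{T-1}\int_1^T\mathcal M(s+t)\,dt=\frac1{T-1}\int_1^T\!\!\int_{-\ell}^\ell|u|^2\le\frac{\varepsilon_0\ell}2.$$
For a counterexample the integrand on the left exceeds $\varepsilon_0\ell$. This contradiction proves the claim.

3\. (*The window covers the network.*) Iterating the claim, we reach a time $t_*$ with $\gamma(t_*)>R^{3/2}M$ and $\mathcal M(t_*)\le\varepsilon_0\ell$. The window $W(t_*)$ wraps around the network $\ell\gamma(t_*)/(RM)\ge\sqrt R$ times. By (11), all but a fraction $o(1)$ of the agents are low. Since $N\sim2RM$, we obtain
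$$\frac1N\sum_n|x_n(t_*)|^2\le\frac{\varepsilon_0}2+o(1).$$
In particular, $|\bar x(t_*)|\le\rho/2$ for large $N$.

Next apply Lemma 5(i)–(ii) with $h=1/M$ and $\Lambda=1$, so that the rings have length one. The trace and Poincaré inequalities on $Q$ bound the variance of $U(\cdot,0)$ by $C\mathcal E$. By (11), the agents that are not low form a fraction $O(R/M)$. Hence every configuration in $K^N$ satisfies $S\le C\mathcal E+CR/M$. Combining this with (8) gives
$$\dot S\le-c\sqrt R\,\big(S-CR/M\big)+C\qquad\text{for }t\ge t_*.\tag{20}$$

4\. (*Trap the mean.*) Let $t_{**}=t_*+\rho/(4G)$. Since $\bar x$ moves with speed at most $G$, we have $|\bar x(t_{**})|\le3\rho/4$. By (20), $\sup_{t\ge t_{**}}S(t)=o(1)$.

Consider a point $x$ with $\varepsilon\le|x|\le\rho$. Assumption 3 says that $\mathbb E\varphi^\circ(x,\xi;-x)<0$. So there are $c,\delta>0$ such that $\mathbb Eg_{x,-x,2\delta}\le-3c$ and $G\delta\le c$. If $\bar x\in B_\delta(x)$, then all but a fraction $S/\delta^2$ of the agents lie in $B_{2\delta}(x)$. In that case
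$$\frac12\frac d{dt}|\bar x|^2=-\frac1N\sum_n\langle v_n,\bar x\rangle\le\frac1N\sum_ng_{x,-x,2\delta}(\xi_n)+G\delta+\frac{CS}{\delta^2}.$$
By the law of large numbers, with probability tending to one, the right side is at most $-c$ for all $t\ge t_{**}$.

Finitely many such balls cover the annulus $\{\varepsilon\le|x|\le\rho\}$. So $|\bar x|^2$ decreases at a uniform rate while $\bar x$ is in the annulus, and $\limsup_t|\bar x(t)|\le\varepsilon$. Together with (i), this proves (ii). ∎

### C. Proof of Theorem 3

Fix a small $\varepsilon>0$. In case (b), the uniform law of large numbers applies to $f/N$ on $K$ and to its Hessian near $0$. So, with probability tending to one, $f$ is strongly convex on $B_{3\varepsilon}(0)$ and has a unique minimizer $\hat x$ over $K$, which lies in $B_\varepsilon(0)$. In case (a), take $\hat x=0$. In both cases,
$$\sum_n\langle v_n,x-\hat x\rangle>0\qquad\text{whenever }|x|\le2\varepsilon,\ x\ne\hat x,\ v_n\in\partial f_n(x).$$

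Fix $N$ and a realization for which this and the conclusions of Theorem 2 hold. Then $|\bar x|\le2\varepsilon$ eventually, and $x_n-\bar x\to0$ for each $n$.

Let $\delta>0$. By compactness and upper semicontinuity of the $\partial f_n$, at late times $|\bar x-\hat x|^2$ decreases at a uniform rate whenever $|\bar x-\hat x|\ge\delta$. Since $\delta$ is arbitrary, $\bar x\to\hat x$. ∎

### D. Discrete Time and an Example

Consider distributed subgradient descent,
$$x_n(k+1)=x_n(k)+\beta_k\sum_{m\in\Omega_n}\big(x_m(k)-x_n(k)\big)-\alpha_kv_n(k),\qquad v_n(k)\in\partial f_n(x_n(k)).\tag{21}$$

**Theorem 12.** *Let Assumption 5 hold with $\sum_k\alpha_k=\infty$ in place of the integral condition, and with $\gamma_{k+1}-\gamma_k$ in place of $\dot\gamma_t$. Suppose that $\beta_k\le1/16$. Suppose also that there is an $\bar\alpha>0$ such that $x-\bar\alpha v\in K$ for all $\xi$, $x\in K$ and $v\in\partial\varphi(x,\xi)$. Then Theorems 2 and 3 hold for (21).*

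*Proof.* We have $\alpha_k\le1/(16\gamma_k)$. So the steps tend to zero as $k\to\infty$, and uniformly in $k$ as $N\to\infty$. For large $N$, the new state of agent $n$ is a convex combination of $x_n$, $x_n-\bar\alpha v_n$ and the neighbors' states. It therefore lies in $K$.

Let step $k$ last for time $\alpha_k$, and hold the states constant during each step. The proofs above use the dynamics only through (7), (8), (19), and the evolution of $\bar x$. We check each of these.

The increment of $|x_n-p|^2$ contains the additional term
$$|x_n(k+1)-x_n(k)|^2\le8\beta_k^2\sum_{m\in\Omega_n}|x_m-x_n|^2+2\alpha_k^2G^2.$$
Since $8\beta_k\le\frac12$, inequality (7) holds with a difference quotient on the left. So does (8), because the mean minimizes $p\mapsto\sum_n|x_n-p|^2$.

Identity (19) holds exactly for the piecewise linear interpolant of $m_N$. This differs from the piecewise constant version by $o(1)$, since its derivative is bounded in $L^2$.

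Finally, $\bar x$ moves by at most $G\alpha_k$ per step, and the difference quotient of $|\bar x-p|^2$ gains a term of size at most $G^2\alpha_k$. Neither affects the uniform rates of decrease used above. ∎

**Example 13** (Necessity of a Condition on the Graph). Let $f_n=F\in C^2$, and let $x^\circ$ be a nondegenerate, non-global local minimizer in the interior of $K$. Choose an initial law with full support and mean $x^\circ$. Keep the weights of Assumption 5, but use graphs whose algebraic connectivity is bounded below, such as expanders or complete graphs.

Then (8) gives $\dot S\le-c\gamma_0S+C$ from time $0$, and $\bar x(0)\to x^\circ$ in probability. Step 4 of the proof of Theorem 2 and the last paragraph of the proof of Theorem 3 use only local properties of $F$, so they apply at $x^\circ$. With probability tending to one, all agents converge to $x^\circ$. This happens even though a positive fraction of them start in the basin of the global minimizer.

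## VI. Conclusions

On a hyperbolic network, DGF and its discrete-time counterpart are global optimization methods. The result allows nonsmooth and heterogeneous objectives in any dimension, and it needs no noise and no function evaluations. It rests on the fact that equilibria of the scaling limit equalize the averaged objective value across the network.

Three questions remain open here. We have not bounded the network size required for a given problem. We have not treated objectives with several global minimizers. And while Example 7 shows that our argument cannot work on ordinary rings and grids, it does not decide whether randomly initialized DGF fails on them.

## Appendix

*Proof of Lemma 5.* Cut the strip between rings $i$ and $i+1$ into squares of side $h\sigma_i$. The function $U$ is bilinear on each square. Squares meeting $2Q$ have side at most $\tau=h+2\Lambda/R$, which tends to zero.

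Call a square *regular* if $\sigma_{i+1}=\sigma_i$. The sides of a regular square are edges of the graph. For any other square, the increment of $U$ along a side is bounded by the sum of at most three nearby edge increments.

(i) The Dirichlet integral of a bilinear function on a square is at most a universal constant times the sum of its squared side increments. Summing over squares gives the claim.

(ii) Comparing first along ring $i$ and then vertically, we get from (i) and (9)
$$\int_{-\Lambda}^\Lambda|x_{n(i,y)}-U(y,0)|^2dy\le C(h\sigma_i+hZ_i)\,\mathcal E_Q\le\frac{Ch}{\omega_i}\,\mathcal E_Q$$
for every low ring. By (9) there are at most $CR\log(1/(hR))$ low rings, and $hR\log(1/(hR))\to0$.

(iii) The sum of $|\Psi_n-\Psi_m|^2$ is at most a constant times the total area of the squares involved, which is bounded. On a regular square of side $\lambda$,
$$\iint\langle\nabla U,\nabla\Psi\rangle=\frac12\sum_{\text{sides}}\langle x_n-x_m,\Psi_n-\Psi_m\rangle+O(\lambda^2)\sum_{\text{sides}}|x_n-x_m|,$$
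because the identity is exact when $\Psi$ is affine. By Cauchy–Schwarz, these errors sum to $O(\tau)\sqrt{\mathcal E_Q}$.

Every relevant edge borders two regular squares, unless it lies on the bottom ring or in a closed irregular strip. The thicknesses of the irregular strips form a geometric progression with sum $O(\tau)$. So the exceptional edges and squares contribute $O(\sqrt\tau)\sqrt{\mathcal E_Q}$.

(iv) An agent of ring $i$ has mass $\omega_i\cdot h\sigma_i$. The contribution of that ring to the first sum is therefore
$$\omega_i\Big(\int b_{n(i,y)}\Psi(y,hZ_i)\,dy+O(\tau)\Big).$$
By (11), the rings above height $\sqrt{hR}$ have total weight $o(1)$. On the other rings, $\Psi(y,hZ_i)=\Psi(y,0)+o(1)$. This proves the first formula. In the second formula, each low ring has an endpoint error $O(\omega_i\tau)$. ∎

*Proof of Lemma 6.* (i) This is an elementary case of Calderón's commutator estimate. By scaling, it suffices to take $\ell=1$. Write $u=u_1+u_2$, where $u_1$ is the restriction of $u$ to a bounded interval containing the unit neighborhood of the support of $\zeta$.

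The Fourier transform of $A(\zeta u_1)-\zeta Au_1$ is a constant multiple of
$$\int(|\eta|-|\eta'|)\,\hat\zeta(\eta-\eta')\,\hat u_1(\eta')\,d\eta'.$$
Since $\big||\eta|-|\eta'|\big|\le|\eta-\eta'|$, Young's inequality bounds its $L^2$ norm by $C_\zeta\|u_1\|$. For the other part, $\zeta u_2=0$, and the integral formula for $A$ shows that $\zeta Au_2$ is bounded with compact support.

(ii) Take $\zeta$ equal to $1$ on $[y-1,y+1]$ and supported in $(y-2,y+2)$. By (i), $\|(\zeta u)'\|=\|A(\zeta u)\|\le C$.

(iii) By (ii) and the Arzelà–Ascoli theorem, $u_j\to u$ locally uniformly along a subsequence. We may also assume $v_j\to v$ weak-star. Since $A\psi\in L^1$ for test functions $\psi$, dominated convergence gives $Au+v=0$. Since $D$ is upper semicontinuous with compact convex values, Mazur's lemma gives $v\in D(u)$ almost everywhere. ∎
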